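\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,tikz}
\usepackage[margin=1in]{geometry}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{defi}{Definition}
\newtheorem{ass}{Assumption}
\newtheorem{examp}{Example}

\title{\large\bf Strategic Exit in Communication Networks:\\ Patience and the Existence of Pure Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the information exchange game of Fan, Tong and Zeng, each agent in a network chooses how long to collect and relay signals before acting. The game has been regarded as supermodular, and its learning theory is built on pure equilibria. We show that patience destroys these equilibria, and we measure how much it takes by an explicit \emph{patience horizon} $H$. If $H\le4$, every network has a pure equilibrium, computable in polynomial time, and the constant $4$ is best possible. If $H\ge12$, some undirected tree has none, and deciding existence is NP-complete. For weak private signals we find the exact boundary between the two regimes. Approximation does not repair the failure: the regret that a network can force on some agent is of order $H$ rounds of discounting, so no constant-factor approximate equilibrium is guaranteed.
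\end{abstract}

{\small\textsc{Keywords:} Social networks, Bayesian communication learning, pure equilibrium, supermodularity, NP-completeness, approximate equilibrium.}

\section{Introduction}

People who consult their friends before a decision also serve as channels for information. Someone who keeps listening passes on news from distant parts of a network, and someone who has made up her mind does not. How well a society aggregates information therefore depends on whether its members can settle on mutually consistent times to stop.

Fan, Tong and Zeng (2012), henceforth FTZ, capture this problem in a finite game adapted from Acemoglu, Bimpikis and Ozdaglar (2014). They express finite population learning, perfect learning and learning rates through the numbers of signals that agents hold in a pure equilibrium. Their Lemma 1 asserts that such an equilibrium always exists, on the ground that waiting by others encourages waiting, which would make the game supermodular.

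Waiting has a second effect. A neighbor who waits delivers more information early, and this may induce an agent to leave before distant signals reach her. The effect needs several rounds to feed back on its originator. This suggests three questions. How patient can agents be before it upsets equilibrium? Can one recognize the networks on which it does? And how far from equilibrium can those networks be?

We answer in terms of one index, the patience horizon $H$. It combines discounting, the speed of communication, the precisions and the payoff constant, and it does not involve the network. When $H\le4$, a pure equilibrium always exists and is easy to compute. When $H\ge12$, whatever the individual parameters, it fails to exist on an undirected tree, and deciding existence on a given directed network is NP-complete. In particular, Lemma 1 of FTZ is false, and we give a counterexample with fifty agents that can be checked by hand. For weak private signals the negative results hold all the way down to a horizon of four, which gives an exact dichotomy.

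We then measure an agent's regret by the number of rounds of delay that would cost her as much as her failure to optimize. A simple rule keeps all regrets below $H$. We show that this is optimal up to an absolute constant for large $H$, uniformly in the parameters.

\medskip
\textsc{Relation to Literature.} The model is that of FTZ. A later version of their paper appeared as Fan, Tong and Zeng (2015), and the statement numbers we quote refer to the 2012 version. Acemoglu, Bimpikis and Ozdaglar (2014) study a dynamic game and relate asymptotic learning to information hubs. Our results concern the static game of FTZ. We know of no earlier counterexample, complexity result or approximation bound for it.

Our existence proof uses the monotone iteration of Topkis (1979), applied to truncated exit times. Hakim, Papadimitriou and Yannakakis (2026) study a different data exchange game that is supermodular. The idea that a neighbor's information can substitute for one's own effort is familiar from Bramoull\'e and Kranton (2007).

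Deciding whether a pure equilibrium exists is NP-hard for graphical games (Gottlob, Greco and Scarcello, 2005) and for competitive diffusion (Etesami and Ba\c{s}ar, 2014). Those results do not cover the present game, in which all agents share one fixed payoff function and only the network is free. Our lower bound on regret uses a digraph construction of Thomassen (1985).

Section 2 sets out the game and the horizon. Section 3 treats exact equilibria, Section 4 treats approximate ones, and Section 5 lists what remains open. The supplementary materials contain the proofs.

\section{The Model}

There are $n$ agents on a directed graph, where a link $j\to i$ lets $j$ send information to $i$. The network is \emph{undirected} if all links go both ways. The state is $\theta\sim N(0,1/\rho)$, and each agent observes $\theta$ with independent $N(0,1/\bar\rho)$ noise. Communication rounds arrive at Poisson rate $\lambda$ and payoffs are discounted at rate $r$, so the discount factor per round is $\bar r=\lambda/(\lambda+r)$.

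Agent $i$ chooses an exit round $l_i\in\{0,\dots,(L_i)_{\max}\}$, where $(L_i)_{\max}$ is the largest distance to $i$ from an agent who can reach her. She receives signals through round $l_i$. In every round, also after her exit, she forwards all the signals she holds.

Call a path $v_0\to v_1\to\dots\to v_m$ of distinct agents \emph{open} if $l_{v_s}\ge s$ for $0<s<m$. If $i$ waits $t$ rounds, she holds the signals of the set $I_i(t)$ of agents who have an open path to her of length at most $t$. The count $k_i(t)=|I_i(t)|$ does not depend on $l_i$. It is nondecreasing in each other $l_j$, and for $t\ge1$ it depends on $l_j$ only through $\min\{l_j,t-1\}$. On exit the agent estimates $\theta$ and receives $\psi$ minus her squared error. Her expected payoff is
\[
U_i(l)=\bar r^{\,l_i}\Big(\psi-\frac1{\rho+\bar\rho\,k_i(l_i)}\Big).
\]
An \emph{equilibrium} means a pure-strategy Nash equilibrium of this game. We keep Assumption 2 of FTZ, which makes all payoffs positive.

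\begin{ass}
$\psi(\rho+\bar\rho)>1$.
\end{ass}

It is convenient to measure information in units of time. For real $k\ge1$ let
\[
w(k)=\ln\Big(1-\frac1{\psi(\rho+\bar\rho k)}\Big)\Big/\ln\bar r .
\]
This is the delay that an agent with $k$ signals would just accept in exchange for learning $\theta$ exactly. Since $U_i(l)=\psi\,\bar r^{\,C_i(l_i)}$ with
\[
C_i(t)=t+w(k_i(t)),
\]
each agent minimizes her \emph{cost} $C_i$.

\begin{defi}[\textsc{Patience Horizon}]
$H=\min_{t=0,1,2,\dots}\{t+w(t+1)\}$.
\end{defi}

Thus $H$ is the optimal cost of an agent who receives one new signal per round. The next lemma explains the name.

\begin{lem}\label{horizon}
In every network, every best response is smaller than $H$. Every nonnegative integer smaller than $H$ is an equilibrium exit round in some network.
\end{lem}

Lemma 2 of FTZ bounds exit rounds by $w(1)$, which is at least $H$. As communication becomes fast, $w(1)$ has order $\lambda/r$, whereas $H$ has order $\sqrt{\lambda/r}$.

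\section{Existence of Equilibrium}

We begin with an example that shows the mechanism.

\begin{examp}[\textsc{A Tree without Equilibrium}]\label{fifty}
Let $\lambda=r$, $\rho=100$, $\bar\rho=1$ and $\psi=1/99$. Take the undirected path of seven agents below, and attach the indicated numbers of leaves.
\end{examp}
\begin{center}
\begin{tikzpicture}[thick,a/.style={circle,draw,minimum size=9mm,inner sep=0pt}]
\node[a,label=above:{11 leaves}] (a) at (0,0) {$-3$};
\node[a,label=above:{4 leaves}] (b) at (2,0) {$-2$};
\node[a] (c) at (4,0) {$y$};
\node[a] (d) at (6,0) {$x$};
\node[a] (e) at (8,0) {$1$};
\node[a] (f) at (10,0) {$2$};
\node[a,label=above:{28 leaves}] (g) at (12,0) {$3$};
\draw (a)--(b)--(c)--(d)--(e)--(f)--(g);
\end{tikzpicture}
\end{center}

Exiting at round $t$ with $k$ signals pays $\psi\,2^{-t}(k+1)/(k+100)$. We quote payoffs in units of $10^{-4}\psi$. In any equilibrium, agents $-3,3,2,1$ wait at least $1,1,2,3$ rounds respectively. Indeed, taken in this order, each earns more than $300$ at that round and less than $199$ earlier. Agent $-2$ waits at least two rounds, since she then earns more than $402$, against less than $374$ earlier. The payoffs of $x$ and $y$ are therefore as follows, with signal counts in parentheses.

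\begin{center}\small
\begin{tabular}{l|ccccc}
Exit round & 0&1&2&3&4\\\hline
$x$, if $l_y=2$ & \textbf{198.0} (1)&194.2 (3)&142.9 (5)&135.1 (11)&179.9 (39)\\
$x$, if $l_y\ge3$ & 198.0 (1)&194.2 (3)&142.9 (5)&135.1 (11)&\textbf{212.5} (50)\\\hline
$y$, if $l_x=0$ & 198.0 (1)&194.2 (3)&208.3 (8)&\textbf{210.1} (19)&105.0 (19)\\
$y$, if $l_x=4$ & 198.0 (1)&194.2 (3)&\textbf{229.4} (9)&227.3 (21)&117.8 (22)
\end{tabular}
\end{center}

Round $5$ pays $y$ less than $107$, and $l_y<2$ can only lower the later entries of the first row. Best responses thus cycle:
\[
l_x=0\ \Rightarrow\ l_y=3\ \Rightarrow\ l_x=4\ \Rightarrow\ l_y=2\ \Rightarrow\ l_x=0 .
\]
Agent $x$ is willing to wait only if she can pool the signals from both ends. By waiting she gives $y$ one more early signal. That signal persuades $y$ to leave, which cuts off the left end. All comparisons are strict, so the example survives small changes in the parameters.

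The cycle uses four rounds, and our first proposition shows that no shorter one is possible. In statements about computation, the parameters are fixed rational numbers and the input is the network.

\begin{prop}\label{exist}
Suppose that $H\le4$, or that $H\le5$ and $w(1)\ge1+w(2)$. Then every network has an equilibrium, and one can be found in polynomial time.
\end{prop}

The opposite conclusion holds for all parameters with a moderately long horizon.

\begin{prop}\label{fail}
Suppose that either
\begin{itemize}
\item[(i)] $H\ge12$, or
\item[(ii)] $\psi\rho\ge1$, $\bar r^{\,4}>1-1/(\psi\rho)$, and $\bar\rho$ is sufficiently small given $\bar r,\psi,\rho$.
\end{itemize}
Then (a) some undirected tree has no equilibrium, and (b) it is NP-complete to decide whether a given directed network has an equilibrium.
\end{prop}

For any $\psi,\rho,\bar\rho$, condition (i) holds once communication is fast enough. For weak signals the two propositions meet, because $\bar r^{\,4}\le1-1/(\psi\rho)$ implies $H\le w(1)<4$.

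\begin{coro}\label{weak}
Fix $\bar r,\psi,\rho$ with $\psi\rho\ge1$. For all sufficiently small $\bar\rho$, every network has an equilibrium if and only if
\begin{equation}\label{boundary}
\Big(\frac{\lambda}{\lambda+r}\Big)^4\le1-\frac1{\psi\rho}.
\end{equation}
When \eqref{boundary} fails, deciding existence is NP-complete.
\end{coro}

The restriction $\psi\rho\ge1$ is exactly what Assumption 1 requires as $\bar\rho\to0$. If \eqref{boundary} fails only slightly, then $H$ is only slightly above $4$. Hence the constant $4$ in Proposition \ref{exist} cannot be increased.

\begin{examp}[\textsc{Unit Parameters}]\label{unit}
Let $\psi=\rho=\bar\rho=1$, so that $\bar r^{\,H}=\max_t\bar r^{\,t}(t+1)/(t+2)$.
\end{examp}

Here $w(1)\ge1+w(2)$ when $\bar r\ge3/4$, and $H<3$ otherwise. The horizon increases with $\bar r$. It is about $4.7$ at $\bar r=0.9$ and about $12.6$ at $\bar r=0.98$. So equilibria always exist for $\bar r\le0.9$, and existence is NP-complete for $\bar r\ge0.98$. Comparing $\bar r=0.9$ with Corollary \ref{weak} also shows that no single cutoff in $H$ separates the two regimes for all parameters.

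\section{Approximate Equilibrium and the Rates}

The incentives to deviate in Example \ref{fifty} are small. One might hope that this is typical, and that learning could be studied at profiles that are nearly equilibria.

\begin{defi}[\textsc{Unavoidable Regret}]
The regret of agent $i$ at a profile $l$ is $C_i(l_i)-\min_tC_i(t)$. The unavoidable regret is
\[
\Lambda=\sup_G\ \min_l\ \max_i\ \big\{C_i(l_i)-\min_tC_i(t)\big\},
\]
where $G$ ranges over all finite directed networks.
\end{defi}

An agent with regret $u$ earns the fraction $\bar r^{\,u}$ of her best-response payoff. Proposition \ref{exist} gives $\Lambda=0$ for $H\le4$. For long horizons, $\Lambda$ is comparable to the whole horizon.

\begin{prop}\label{regret}
There is an absolute constant $c>0$ such that, for all parameters,
\[
\lfloor cH\rfloor\le\Lambda\le H .
\]
\end{prop}

The upper bound comes from asking everyone to wait the same number of rounds, as far as her strategy set allows. In the worst case, tailoring exit rounds to the network improves on this rule by only a constant factor.

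The lower bound faces two obstacles. An agent who exits optimally withholds only information that was not worth her own wait, so large effects call for pooling across many agents. But a large group might split between waiting and exiting, and thereby imitate a mixed equilibrium. Thomassen's digraphs prevent this, by forcing some group to be unanimous in every profile.

\begin{coro}\label{rates}
(a) For every $\bar r$ and every $\alpha>0$, there are $\psi,\rho,\bar\rho$ and a network in which every profile gives some agent less than $\alpha$ times her best-response payoff.

(b) Fix $\psi,\rho,\bar\rho$. As $r/\lambda\to0$, the unavoidable relative loss $1-\bar r^{\,\Lambda}$ is of exact order $\sqrt{r/\lambda}$.
\end{coro}

Fast communication therefore removes the guarantee of an exact equilibrium, and it restores approximate equilibrium only at a square-root rate.

\section{Remarks and Further Research}

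The probability bounds in Proposition 1 of FTZ are unaffected by our results. Their proof uses only the signal counts, so they hold at any pure profile. They also hold at mixed equilibria, which always exist, once each error-function term is replaced by its expectation. What fails is the premise that equilibrium always supplies deterministic counts at which to evaluate them.

Several questions remain. We do not determine the full boundary inside the window $4<H<12$, where Example \ref{unit} shows that it depends on more than $H$. Our value of $c$ is very small, and we have not tried to optimize it. The hardness and regret constructions use one-way links, and their undirected versions are open. Finally, it would be interesting to find the corresponding thresholds when agents may revise their exit plans after seeing which messages arrive.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
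Acemoglu, D., Bimpikis, K. and Ozdaglar, A. (2014). Dynamics of information exchange in endogenous social networks. \emph{Theoretical Economics} 9, 41--97.

Bramoull\'e, Y. and Kranton, R. (2007). Public goods in networks. \emph{Journal of Economic Theory} 135, 478--494.

Etesami, S. R. and Ba\c{s}ar, T. (2014). Complexity of equilibrium in diffusion games on social networks. arXiv:1403.3881.

Fan, J., Tong, X. and Zeng, Y. (2012). Communication learning in social networks: finite population and the rates. arXiv:1212.2893.

Fan, J., Tong, X. and Zeng, Y. (2015). Multi-agent inference in social networks: a finite population learning approach. \emph{Journal of the American Statistical Association} 110, 149--158.

Garey, M. R. and Johnson, D. S. (1979). \emph{Computers and Intractability}. Freeman.

Gottlob, G., Greco, G. and Scarcello, F. (2005). Pure Nash equilibria: hard and easy games. \emph{Journal of Artificial Intelligence Research} 24, 357--406.

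Hakim, R., Papadimitriou, C. and Yannakakis, M. (2026). Fair data-exchange mechanisms. arXiv:2602.11417.

Thomassen, C. (1985). Even cycles in directed graphs. \emph{European Journal of Combinatorics} 6, 85--89.

Topkis, D. M. (1979). Equilibrium points in nonzero-sum $n$-person submodular games. \emph{SIAM Journal on Control and Optimization} 17, 773--787.\par}

\newpage
\section*{Supplementary Materials}

A \emph{source} is an agent without incoming links. Her only strategy is $0$.

We first record the shape of $w$. It is positive and strictly decreasing to $0$. With $\kappa=-\ln\bar r$, differentiation gives
\[
-w'(k)=\frac{4\psi\bar\rho}{\kappa}\sinh^2\frac{\kappa w(k)}2 .
\]
Hence $w$ is convex. Since $\sinh(s)/s$ increases in $s>0$, the function $g=1/w$ is concave. Concavity and $g(1)>0$ imply
\begin{gather}
(k-1)\,w(k)\ \text{is strictly increasing in }k,\label{W1}\\
g(k+m)<g(k)+g(m+1)\qquad(k\ge1,\ m\ge0).\label{W2}
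\end{gather}

\begin{proof}[\textsc{Proof of Lemma \ref{horizon}}]
Clearly $0<H$. Let $t\ge1$ be a best response of $i$. Then $k_i(t)>k_i(t-1)$, so some open path to $i$ has length exactly $t$. Its final segments are open, so $k_i(s)\ge s+1$ for $s\le t$. Thus $t<C_i(t)\le s+w(s+1)$ for $s\le t$. The inequality $t<s+w(s+1)$ is trivial for $s>t$. Hence $t<H$.

Conversely, let $1\le t<H$ and choose $m$ with $t+w(m)<H$. Link $m$ sources to the head of a line $i_1\to\dots\to i_t$. If each $i_s$ exits at round $s$, her last available round, her cost is below $H$. Any earlier round costs her at least $H$. So this profile is an equilibrium, and the sources in it exit at $0$.
\end{proof}

\begin{proof}[\textsc{Proof of Proposition \ref{exist}}]
Put $t_0=0$ under the first hypothesis and $t_0=1$ under the second. Restrict each agent who is not a source to her available rounds in $\{t_0,\dots,t_0+3\}$. This set always contains an unrestricted best response. Later rounds are excluded by Lemma \ref{horizon}, and if $t_0=1$ then $C_i(1)\le1+w(2)\le C_i(0)$.

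In the restricted game, $C_i(t_0)$ and $C_i(t_0+1)$ are constants. The costs $C_i(t_0+2)$ and $C_i(t_0+3)$ depend only on the truncated profile $a_j=\min\{l_j,t_0+2\}$, and they are nonincreasing in it. Let $B_i(a)$ be the earliest restricted best response, and let $\Phi_i(a)=\min\{B_i(a),t_0+2\}$.

We have $\Phi_i(a)=t_0+2$ exactly when one of the last two rounds is available and strictly beats both of the first two. Otherwise $\Phi_i(a)$ takes a smaller value that does not depend on $a$. So $\Phi$ is nondecreasing. Its iterates from $a\equiv t_0$ increase, and they reach a fixed point $a^*$ within $2n$ steps. The profile $B(a^*)$ has truncation $a^*$ and is therefore an equilibrium. Each step takes polynomial time.
\end{proof}

The next lemma selects the sizes used for Proposition \ref{fail}.

\begin{lem}\label{numbers}
Under (i) or (ii) of Proposition \ref{fail}, there are $t_0\in\{0,1\}$ and integers $A,R$ such that $\phi=w(A)-4$ lies in $(0,1]$ and
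\begin{itemize}
\item[(N1)] either $t_0=0$ and $A=1$, or $t_0=1$, $A\ge10$ and $w(1)>1+w(A)$;
\item[(N2)] $w(A+2)>3+\phi$, \ $w(A+7)>2+\phi$ \ and \ $w(R+3)>1+\phi$;
\item[(N3)] $R\ge A+10$, \ $w(R-1)<2$ \ and \ $w(A+5)>1+w(R)$.
\end{itemize}
\end{lem}

\begin{proof}[\textsc{Proof of Lemma \ref{numbers}}]
Once $A$ is chosen, let $R$ be the largest integer with $w(R+3)>1+\phi$. Then $w(R+4)\le1+\phi$.

\textsc{Case} (i). We have $w(7)\ge H-6\ge6$, so $w(10)>4$ by \eqref{W1}. Take $t_0=1$, and let $A\ge10$ be the largest integer with $w(A)>4$. By \eqref{W1}, $w(A)<4A/(A-1)$, so $\phi<4/9$. Since $w(1)\ge H$, (N1) holds. Again by \eqref{W1},
\[
w(A+e)\ge\frac{9(4+\phi)}{9+e}\qquad(e\ge0).
\]
Taking $e=2,7,13$ gives (N2) and $R\ge A+10\ge20$. Comparing with $w(R+4)$ through \eqref{W1}, we obtain
\[
w(R-1)\le\tfrac{23}{18}(1+\phi)<2,\qquad
w(A+5)-w(R)\ge\tfrac9{14}(4+\phi)-\tfrac{23}{19}(1+\phi)>1 .
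\]

\textsc{Case} (ii). As $\bar\rho\to0$, $w(k)$ increases for each fixed $k$ to the same limit $h\in(4,\infty]$. If $h>5$, choose $t_0$ and $A$ as in Case (i). Then $A\to\infty$ and $w(A)\to4$, so (N1) holds for small $\bar\rho$. The rest of the argument is unchanged.

If $h\le5$, take $t_0=0$ and $A=1$. For small $\bar\rho$ we have $4<w(1)<5$ and $w(1)-w(14)<1/2$. This gives (N2) and $R\ge11$. By convexity $w(R)<3/2+\phi$, while $w(6)>7/2+\phi$.

It remains to bound $w(R-1)$. Here $\psi\rho>1$, so $g$ is defined and concave on $[0,\infty)$, with $g(0)=1/h\ge1/5$. Put $\sigma=g(1)-g(0)>0$. The tangent to the convex function $s/(1-3s)$ at $s=1/5$ gives
\[
g(R+4)\ge\frac1{1+\phi}=\frac{g(1)}{1-3g(1)}\ge\frac12+\frac{25}4\sigma .
\]
Hence $g(R-1)\ge g(R+4)-5\sigma>1/2$.
\end{proof}

\begin{proof}[\textsc{Proof of Proposition \ref{fail}(a)}]
Take $t_0,A,R,\phi$ from Lemma \ref{numbers}, and put $F=t_0+w(A)=t_0+4+\phi$.

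\textsc{Step 1: the numbers of leaves.} For $1\le k\le R+1$, define $\zeta(k)>k$ by $w(\zeta(k))=w(k)-1$. An agent with $k$ signals gains from one more round exactly when it takes her count above $\zeta(k)$. By concavity of $g$,
\[
\zeta'(k)=\frac{g'(k)\,w(k)^2}{g'(\zeta(k))\,w(\zeta(k))^2}\ge\Big(\frac{w(k)}{w(k)-1}\Big)^2 .
\]
So $\zeta'>1$ throughout, and $\zeta'>4$ on $[R-1,R+1]$ by (N3).

Let $M_-$ be the least integer with $R+M_->\zeta(R)$. Let $M_+$ be the greatest integer with $R+M_++2<\zeta(R+1)$. Since $\zeta(R+1)>\zeta(R)+4$, we have $M_-\le M_+$. We claim that every integer $M\ge M_--2$ satisfies
\begin{equation}\label{M}
w(k)-w(k+M)>1\quad(1\le k\le R-1),\qquad w(M+1)<2,\qquad M\ge2 .
\end{equation}
The first part follows from $\zeta(k)-k\le\zeta(R-1)-(R-1)<\zeta(R)-R-3<M$. For the second, \eqref{W2} and the first part give
\[
g(M+1)>g(R-1+M)-g(R-1)>\frac1{w(R-1)\,(w(R-1)-1)}>\frac12 .
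\]
The third follows because $w(3)\ge w(A+2)>3$.

Let $N$ be the greatest integer with $w(N)>\phi$, and put $Q=N-R-3$. By \eqref{W2} and $\phi\le1$,
\[
g(Q+2)>g(N+1)-g(R+3)>\frac1\phi-\frac1{1+\phi}\ge\frac1{1+\phi}.
\]
In particular $Q+2>R+3$, and therefore
\begin{equation}\label{Q}
w(Q+2)<1+\phi,\qquad w(Q+1)<2 .
\end{equation}
Finally put $K=R-A-3\ge7$.

\textsc{Step 2: the tree.} Take a path on the agents $-(t_0+3),\dots,t_0+3$, and write $x=0$ and $y=-1$. Attach $M=M_-$ leaves to $-(t_0+3)$, $K$ leaves to $-(t_0+2)$, and $Q$ leaves to $t_0+3$. If $t_0=1$, also attach $A-3$ leaves to $x$.

Call the path agents other than $x$ and $y$ \emph{relays}. The \emph{due round} of relay $j$ is $\tau=t_0+4-|j|$, her distance from the leaves at the end of her arm.

\textsc{Step 3: a best-responding relay waits at least until her due round.} We use induction from the end of each arm inward. By (N1) and (N2), an agent's cost is at least $F$ at round $0$. It is also at least $F$ at a round $t\in\{t_0,t_0+1,t_0+2\}$ whenever
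\begin{equation}\label{thin}
k_i(t)\le A+2(t-t_0).
\end{equation}
This bound holds for any path agent who has heard only from path agents and from the leaves of $x$.

A right relay therefore has cost at least $F$ before her due round. At her due round $\tau\le t_0+3$, her cost is at most $\tau+w(Q+\tau)$, which is below $F$ by \eqref{Q}.

A left relay has $\tau\le t_0+2$, so by \eqref{M} her cost at round $\tau$ is below $\tau+2<F$. Up to round $\tau-2$ her cost is at least $F$, because none of the three groups of $K$, $M$ and $Q$ leaves has reached her. At round $\tau-1$ she holds at most $1$, $K+3$ or $K+5$ signals, for $\tau=1,2,3$ respectively. The last case requires $t_0=1$, so each count is at most $R-1$. Round $\tau$ brings at least $M$ more signals and is strictly better by \eqref{M}.

In the remaining steps, all relays wait at least until their due rounds.

\textsc{Step 4: agent $x$.} Her cost at round $t_0$ is $F$. If $t_0=1$, round $0$ costs more. At rounds $t_0+1$, $t_0+2$, $t_0+3$ her counts are at most
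\begin{equation}\label{xcount}
A+2,\qquad A+7,\qquad R+3,
\end{equation}
so these rounds cost more than $F$ by (N2). Any round from $t_0+5$ on also costs more than $F$.

At round $t_0+4$ her count is at most $R+3+Q=N$ if $l_y\le t_0+2$. It is at least $N+M\ge N+2$ if $l_y\ge t_0+3$. Since $w(N)>\phi>w(N+2)$, her unique best response is $t_0$ in the first case and $t_0+4$ in the second.

\textsc{Step 5: agent $y$.} Let $m$ be the number of new signals that reach $y$ from her left at round $t_0+3$. In the tree, $m=M$. Her counts at rounds $t_0+2$ and $t_0+3$ are
\begin{equation}\label{ycount}
(R,\ R+m)\quad\text{if }l_x=t_0,\qquad\qquad(R+1,\ R+m+2)\quad\text{if }l_x=t_0+4 .
\end{equation}
The extra signals in the second case are those of the path agents $t_0+1$ and $t_0+2$.

In both cases $C_y(t_0+2)\le t_0+2+w(R)<t_0+4$. This excludes all rounds from $t_0+4$ on. It also excludes rounds up to $t_0$, which cost at least $F$. Round $t_0+1$ is excluded by (N3), because $k_y(t_0+1)\le A+5$.

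By Step 4, the only candidates for mutual best responses $(l_x,l_y)$ are thus $(t_0,t_0+2)$ and $(t_0+4,t_0+3)$. The first qualifies exactly when $R+m\le\zeta(R)$, and the second exactly when $R+m+2\ge\zeta(R+1)$. Hence
\begin{equation}\label{window}
x\text{ and }y\text{ can both best respond}\iff m<M_-\ \text{ or }\ m>M_+ .
\end{equation}
Since $m=M_-$, the tree has no equilibrium.
\end{proof}

\begin{proof}[\textsc{Proof of Proposition \ref{fail}(b)}]
A profile can be checked in polynomial time, so the problem is in NP. We reduce from 3-SAT with three distinct literals per clause, which is NP-complete (Garey and Johnson, 1979). We build a \emph{switch} for each literal and impose two kinds of constraint:
\begin{itemize}
\item for each clause, at least one of its three switches is on;
\item for each variable, at least one of its two switches is off.
\end{itemize}
The constraints can be met exactly when the formula is satisfiable. We keep the notation of part (a). If $t_0=1$, we first create a common set $\mathcal A$ of $A-3$ sources and one further common source $a$.

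\textsc{Step 1: switches.} A switch has two agents $p,p'$. Agent $p$ is the end of a line of relays $q_{t_0+3}\to\dots\to q_1\to p$, whose head receives links from $N-A-4-t_0\ge Q$ private sources. Agent $p'$ has a separate line $q'_{t_0+3}\to\dots\to q'_1\to p'$ of the same kind. Add the links $p'\to q_2$ and $p\to q_2'$. If $t_0=1$, link all of $\mathcal A\cup\{a\}$ to $p$ and to $p'$.

Then $k_p(t_0)=k_{p'}(t_0)=A$, and by (N1) neither agent's best response is below $t_0$. The due round of $q_j$ and $q'_j$ is $t_0+4-j$. The argument for right relays in part (a) applies, since \eqref{thin} holds before the due round, with one exception. When $t_0=1$, the relays $q_2,q_2'$ may hold $A+3$ signals at round $2$. That round then costs more than $4+\phi$ by (N2), while round $3$ costs less than $4+\phi$ by \eqref{Q}. So all best-responding relays wait at least until their due rounds.

Given this and $l_{p'}\ge t_0$, the counts of $p$ at rounds $t_0,\dots,t_0+4$ are
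\[
A,\qquad A+1,\qquad A+2+t_0,\qquad A+4+t_0,\qquad N+\mathbf 1(l_{p'}>t_0).
\]
As in Step 4 of part (a), her best responses lie in $\{t_0,t_0+4\}$. They include $t_0$ if $l_{p'}=t_0$, and they include $t_0+4$ if $l_{p'}=t_0+4$. The same holds with $p$ and $p'$ exchanged. Call the switch \emph{on} if $l_p=t_0+4$ and \emph{off} if $l_p=t_0$. Both states can be sustained by mutual best responses.

\textsc{Step 2: constraints.} For a constraint on $d\in\{2,3\}$ switches, take a copy of the tree of part (a). Direct all its links toward $x$, and keep also the link $x\to y$. Then make the following changes.
\begin{itemize}
\item If $t_0=1$, use $\mathcal A$ as the leaves of $x$.
\item Link the agent $p$ of each of the $d$ switches to relay $-2$.
\item Delete $d+t_0(d+1)\le7$ of the $K$ leaves.
\item Use $M=M_+$ for a clause and $M=M_--2$ for a variable.
\end{itemize}
The union of the $d$ sets $I_p(t_0)$ contains exactly $d+t_0(d+1)$ agents outside $\mathcal A$. Their signals reach $y$ by round $t_0+2$ and replace those of the deleted leaves.

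We check that Steps 3--5 of part (a) still apply. The bounds \eqref{M} cover both values of $M$. Among the relays only $-2$ has new incoming links. She holds at most $R-2$ signals at round $t_0+1$, and if $t_0=1$ she holds at most $5\le A$ at round $1$. So Step 3 holds. Next,
\[
k_x(t_0+2)\le A+4+t_0d\le A+7,\qquad k_y(t_0+1)\le A+2+t_0d\le A+5 .
\]
The other bounds in \eqref{xcount}, the bounds on $k_x(t_0+4)$, and \eqref{ycount} are unchanged.

The only difference is in $m$. Since $I_p(t_0+1)\setminus I_p(t_0)=\{q_{t_0+1}\}$, each switch that is on sends $y$ one more signal at round $t_0+3$. Thus $m=M+j$, where $j$ is the number of the $d$ switches that are on. By \eqref{window}, $x$ and $y$ can both best respond exactly when $j\ge1$ for a clause, and exactly when $j\le1$ for a variable. Every equilibrium therefore satisfies all the constraints.

\textsc{Step 3: the converse.} Take a setting of the switches that satisfies the constraints. Give both agents of each switch the corresponding exit round. Give $(x,y)$ the rounds $(t_0+4,t_0+3)$ for each clause and $(t_0,t_0+2)$ for each variable. Start every relay at her due round.

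Raising a relay's exit round does not change what any switch agent forwards. Indeed, on a path of length at most $t_0+4$ to a switch agent, a relay's position is at most her due round. So, among profiles in which relays wait at least until their due rounds, a relay's costs depend only on the relays farther up her own line.

Now assign best responses to the relays successively, from the head of each line downward. Each is at least the due round, and it remains a best response after the later assignments. By Steps 1 and 2, all other agents best respond as well. The network has size linear in the formula, which completes the reduction.
\end{proof}

The next lemma is the construction of Thomassen (1985), in the form we need.

\begin{lem}\label{color}
For every integer $D\ge0$ there are a finite set $V$ and $D$-element sets $P(v)\subseteq V\setminus\{v\}$, $v\in V$, such that every two-coloring of $V$ makes some set $\{v\}\cup P(v)$ monochromatic.
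\end{lem}

\begin{proof}[\textsc{Proof of Lemma \ref{color}}]
For $D=0$ take a single point. To pass from $D$ to $D+1$, add for each old point $v$ a new point $v^*$ and a set $Y_v$ of $D+1$ new points. Define
\[
P'(v)=P(v)\cup\{v^*\},\qquad P'(v^*)=Y_v,\qquad P'(y)=\{v\}\cup P(v)\quad(y\in Y_v).
\]
In any coloring, some old set $\{v\}\cup P(v)$ is monochromatic, say red. If $v^*$ is red, then $v$ has the required property. If some $y\in Y_v$ is red, then $y$ has it. Otherwise $v^*$ has it.
\end{proof}

\begin{proof}[\textsc{Proof of Proposition \ref{regret}}]
For the upper bound, let $t^*$ attain the minimum defining $H$, and set $l_i=\min\{t^*,(L_i)_{\max}\}$. Every shortest path of length at most $t^*$ is then open. An agent with $l_i=t^*$ holds at least $t^*+1$ signals, so her cost is at most $H$. Any other agent holds all the signals that can reach her, so her regret is at most $l_i<H$.

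For the lower bound, put $J=4000\cdot2001^4$, $E=2\cdot10^6J$ and $c=1/(E+1)$. We may assume that $u=\lfloor cH\rfloor\ge1$. The definition of $H$ gives $w(u+1)\ge Eu$.

\textsc{Step 1: sizes.} Let $b,b',D,D'$ be, in turn, the least positive integers with
\[
w(b)\le1000u,\qquad w(b')\le100u,\qquad w(Db)\le10u,\qquad w(D'b')\le u .
\]
Then $b'\ge b\ge3$. Put $Z=4000D^3D'u$. We claim that $w(Z)\ge10^6u$.

Write $\beta=\bar r^{-u}$, $\mu(s)=1/(\beta^s-1)$, $\eta=\psi\bar\rho$ and $\pi(k)=\psi(\rho+\bar\rho k)-1$. Then $\pi(k)=\mu(w(k)/u)$, and $\mu$ is decreasing. In particular $\pi(1)+u\eta\le\mu(E)$.

Since $\pi(b)\ge\mu(1000)\ge2\mu(E)\ge2\pi(1)$, we have $(b-1)\eta\ge\mu(1000)/2$. Hence $\pi(jb)\ge j\mu(1000)/2$ for all $j\ge1$. Also $\mu(1)/\mu(1000)\le1000\beta^{1000}$. It follows that $w(jb)\le u$ once $j\ge2000\beta^{1000}$, so $D,D'\le2001\beta^{1000}$. Therefore
\[
\pi(Z)\le\frac Zu\,\mu(E)\le J\beta^{4000}\mu(E)\le\mu(E)\sum_{i=0}^{2J-1}\beta^{10^6i}=\mu(10^6),
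\]
which proves the claim.

Call a set of $b$ sources a \emph{small block}, and a set of $b'$ sources a \emph{large block}. Suppose an agent holds at most $Z-10$ signals besides the blocks listed below. Then her value of $w$ exceeds the stated bound.
\begin{equation}\label{blocks}
\begin{array}{l|c}
\text{blocks held, at most}&\text{lower bound on }w\\\hline
\text{none}&10^6u\\
\text{one small}&999u\\
\text{two small}&499u\\
D+2\text{ small}&9.7u\\
D+1\text{ small and one large}&8.9u
\end{array}
\end{equation}
To see this, start from $ug(Z)\le10^{-6}$. By \eqref{W2} and minimality, adding $b-2$ signals raises $ug$ by less than $0.001$, and adding $b'-2$ raises it by less than $0.01$. This proves the first three rows, and the second row shows that $D\ge2$. Similarly, adding $(D-1)b-1$ signals raises $ug$ by less than $0.1$. In the last two rows $ug$ is thus below $0.103001$ and $0.112001$. The slack of ten signals covers the amounts subtracted from the block sizes.

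\textsc{Step 2: the network.} Take $V$ and $P$ from Lemma \ref{color} for this $D$. A \emph{line of length $s$} from a block or an agent to a recipient consists of $s-1$ new relays, forming a directed path into the recipient. The first relay receives a link from that agent, or from every member of that block.

Create one common small block $S_0$. For each $v\in V$, create a unit with agents $x_v$ and $y_{v,1},\dots,y_{v,D'}$, connected as follows.
\begin{itemize}
\item Every source in $S_0$ links directly to $x_v$.
\item A line of length $600u$ runs from a private small block $S_v$ to $x_v$.
\item A line of length $604u$ runs from a private large block $T_{v,j}$ to $y_{v,j}$.
\item A line of length $393u$ runs from each $y_{v,j}$ to $x_v$.
\item Each $x_{v'}$ with $v'\in P(v)$ links directly to each $y_{v,j}$.
\end{itemize}
A unit has at most $1600D'u$ agents who are not sources. Crossing a unit takes more than $393u$ links. So the paths of length at most $1003u$ into a given agent meet at most $1+D+D^2+D^3\le2D^3$ units. Hence \eqref{blocks} applies to every agent through round $1003u$.

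Suppose that at some profile every regret is at most $u$. Consider a line that starts at a block, and the relay on it at distance $s$ from the block. By induction on $s$, she waits at least $s$ rounds: round $s$ costs at most $1604u$, and earlier rounds cost more than $10^6u$.

Color $v$ \emph{on} if $l_{x_v}\ge600u$, and \emph{off} otherwise. By Lemma \ref{color}, some set $\{v\}\cup P(v)$ is monochromatic. We derive a contradiction for each color.

\textsc{Step 3: all on.} At round $600u+1$, each $y_{v,j}$ would hold the $D$ blocks $S_{v'}$ with $v'\in P(v)$, at a cost of at most $611u$. Her actual cost is therefore at most $612u$, and she exits before round $612u$. Before that round the only blocks within her reach are these, $S_0$ and $T_{v,j}$. By \eqref{blocks}, a round in $[604u,612u)$ costs more than $612.9u$. So she exits before round $604u$ and forwards no large block.

Consequently $x_v$ can obtain only the blocks $S_0$, $S_v$ and $S_{v'}$ with $v'\in P(v)$, and the last $D$ of these only after round $993u$. By \eqref{blocks}, a round in $[600u,993u]$ costs her more than $1099u$, and a round in $(993u,1003u]$ more than $1002.7u$. Later rounds cost more than $1003u$. Round $1$ costs at most $1001u$. Since $v$ is on, her regret exceeds $u$.

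\textsc{Step 4: all off.} The agents $x_{v'}$ with $v'\in P(v)$ now forward no block except $S_0$. Consider the agent at distance $s$ from $y_{v,j}$ along the line to $x_v$, where $0\le s<393u$. Through round $s$ she holds no block, and before round $604u+s$ she holds at most $S_0$. So every round before $604u+s$ costs her more than $s+999u$. If her predecessors on the line wait for $T_{v,j}$, then round $604u+s$ costs at most $s+704u$. By induction on $s$, all these agents wait for $T_{v,j}$.

Thus $x_v$ would hold all $D'$ large blocks at round $997u$, at a cost of at most $998u$. Since $v$ is off, she exits with no block except possibly $S_0$, at a cost above $999u$. Again her regret exceeds $u$.

Every profile therefore leaves some agent with regret above $u$, and $\Lambda\ge\lfloor cH\rfloor$.
\end{proof}

\begin{proof}[\textsc{Proof of Corollary \ref{rates}}]
(a) Take $\psi=\rho=1$ and let $\bar\rho\to0$. Then $w(k)\to\infty$ for every fixed $k$, so $H\to\infty$. Eventually $\bar r^{\lfloor cH\rfloor}<\alpha$, and the network above has the required property.

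(b) For fixed $\psi,\rho,\bar\rho$, the quantity $\kappa\,k\,w(k)$ does not depend on $\bar r$, and it lies between two positive constants for all $k\ge1$. Minimizing $t+w(t+1)$ shows that $H$ has exact order $\kappa^{-1/2}$ as $\kappa\to0$. By Proposition \ref{regret}, so does $\Lambda$. Hence $1-\bar r^{\,\Lambda}=1-e^{-\kappa\Lambda}$ has exact order $\kappa^{1/2}$, and $\kappa=\ln(1+r/\lambda)\sim r/\lambda$.
\end{proof}

\end{document}
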